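\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\gap}{\vspace{0.05in}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\cb}{\bar{\boldsymbol{c}}}
\newcommand{\zb}{\bar{\boldsymbol{z}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\minimize}{\operatornamewithlimits{\mbox{\bf minimize}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}

\title{Local Optimality in Mixed-norm Clustering: \\
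Exact Partial IP Certificates and their Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In the $\ell_{p,q}$ clustering model of Liu, Peng, Xie, Yuan, and Pang, samples are assigned by the $\ell_q$ norm and charged by the $\ell_p$ norm. Their theory certifies a strong center-local minimizer through a restricted mixed-integer program. For $p\ne q$, necessity of the certificate is known only when nearest centers are unique, and its convexified version for $q=1$ also requires that no center share a coordinate with a sample. This paper gives necessary and sufficient certificates for all $p,q\in\{1,2\}$ with neither assumption. For $q=1$, the certificate is one convex mixed-integer program, and it yields a progressive method that terminates finitely at a strong center-local minimizer. For $(p,q)=(1,2)$ and rational input, it is a mixed-integer linear program with one quadratic equation per cluster and a trust region. We also determine the complexity of certification. With $K$ clusters, it takes linear time per cluster when $p=q$, and it is coNP-complete for every fixed $K\ge2$ when $p\neq q$. When $K$ is part of the input, it remains coNP-complete for $(2,1)$, but for $(1,2)$ it is complete for the universal theory of the reals, even in dimension six.
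\end{abstract}

\section{Introduction}

Center-based clustering summarizes samples $\xi^1,\dots,\xi^N\in\R^d$ by $K\ge2$ centers $\bc=(c^1,\dots,c^K)$. It needs a rule that sends each sample to a center and a loss that scores the outcome. In $K$-means and $K$-medians, one norm supplies both. Liu, Peng, Xie, Yuan, and Pang \cite{LPXYP} recently proposed to use two norms. Write $[m]\triangleq\{1,\dots,m\}$. For $p,q\in\{1,2\}$ and a compact convex set $\cC\subset\R^{Kd}$, their model is
\begin{equation}\label{eq:pq}
\begin{array}{cl}
\displaystyle\minimize_{\bc\in\cC,\ \bz\in\{0,1\}^{N\times K}} &
F(\bc,\bz)\triangleq\displaystyle\frac1N\sum_{s=1}^N\sum_{k=1}^K z_{sk}\,\|\xi^s-c^k\|_p^p\\[0.2in]
\mbox{\bf subject to} & \sum_{k}z_{sk}=1\quad\mbox{for all } s\in[N],\\[0.05in]
& \|\xi^s-c^k\|_q\le\|\xi^s-c^l\|_q\quad\mbox{whenever } z_{sk}=1 \mbox{ and } l\ne k .
\end{array}
\end{equation}
They solve it by progressive integer programming (PIP), in which the incumbent defines a subproblem with most binary variables fixed. The supporting theory compares three properties of a feasible pair $(\cb,\zb)$.

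\gap
\noindent (A) The pair is {\sl self-global}: it is feasible and globally optimal for the subproblem that it defines.

\noindent (B) It is a {\sl strong center-local minimizer}: $F(\bc,\bz)\ge F(\cb,\zb)$ for all feasible $(\bc,\bz)$ with $\bc$ near $\cb$.

\noindent (C) It is a {\sl local minimizer}: $F(\bc,\zb)\ge F(\cb,\zb)$ for all feasible $(\bc,\zb)$ with $\bc$ near $\cb$.

\gap
\noindent Two assumptions appear in that theory:
\[
\mbox{(U) each sample has a unique $\ell_q$-nearest center at $\cb$;}\qquad
\mbox{(S) $\bar c^k_j\neq\xi^s_j$ for all $s,k,j$.}
\]
Theorems 1 and 2 of \cite{LPXYP} prove (A) $\Rightarrow$ (B) $\Rightarrow$ (C) for a nonconvex subproblem, and (C) $\Rightarrow$ (A) under (U). Theorem 3 there proves (A) $\Leftrightarrow$ (B) for a simplified subproblem when $p=q$. For the convexified subproblem that is solved in practice when $q=1$, Theorem 4 there proves (A) $\Rightarrow$ (B) under (S), and the converse under (S) and (U). Both assumptions are restrictive. Condition (S) fails whenever a center is the median of a cluster of odd size, and (U) can fail at every global minimizer on an open set of data (Example~\ref{ex:open}). Neither can simply be deleted (Examples~\ref{ex:U} and~\ref{ex:S}). The authors of \cite{LPXYP} ask for a weakening of (S), for certificates from inexact solves, and for a scalable treatment of $q=2$.

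Other work on local solutions of clustering problems concerns matched norms. Local solutions of $K$-means are characterized in \cite{CYY,LMT}, and optimality under two simultaneous label changes is studied in \cite{LXJ}. With matched norms the reduced objective is a minimum of finitely many convex functions, whose local minimizers are well understood \cite{DaoTam}. With mixed norms it is discontinuous. Piecewise structure is commonly handled by enumerating active pieces \cite{PRA}. The paper \cite{ZLWP} does so for Heaviside programs, with sufficiency under a local sign-invariance condition. Testing local optimality is coNP-hard for general quadratic programs \cite{MK} and general piecewise affine functions \cite{TianSo}, but those results do not address the very special constraints of \eqref{eq:pq}. Our contributions are the following.

\gap
\noindent $\bullet$ For $q=1$ we construct a convex mixed-integer subproblem for which (A) $\Leftrightarrow$ (B) holds at every feasible pair (Theorem~\ref{th:q1}). Any lower bound on its value is valid on an explicit ball. The resulting PIP method terminates finitely at a pair satisfying (B).

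\gap
\noindent $\bullet$ For $(p,q)=(1,2)$ we prove (A) $\Leftrightarrow$ (B) at every rational feasible pair, for a subproblem with a trust region whose size has polynomially many bits when $K$ is fixed (Theorem~\ref{th:q2}). For $p=q$ we replace the integer program by at most $2Kd$ scalar inequalities (Theorem~\ref{th:matched}).

\gap
\noindent $\bullet$ We prove matching lower bounds for both mixed pairs (Theorems~\ref{th:21}--\ref{th:forall}). In particular, deciding (B) for $(1,2)$ is $\forall\R$-complete. So the certificate for $q=1$ has no exact mixed-integer linear counterpart for $(1,2)$ unless $\mathrm{NP}=\exists\R$.

\gap
Section~\ref{sec:theory} introduces the fixing rule behind all the certificates and treats matched norms. Sections~\ref{sec:q1} and~\ref{sec:q2} treat $q=1$ and $(p,q)=(1,2)$. Section~\ref{sec:hard} contains the complexity results, and is followed by a conclusion and open questions.

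\section{Partial IP Models and Optimality Theory}\label{sec:theory}

Throughout, $(\cb,\zb)$ is feasible for \eqref{eq:pq}, $\bar F\triangleq F(\cb,\zb)$, and $\|\bc\|_*\triangleq\max_k\|c^k\|_1$. An instance is {\sl rational} if $\cC$ is a box and its endpoints, the samples, and $\cb$ are rational. We then denote its total bit size by $L$.

\subsection{Fixing by distance and then by loss}

The subproblems of \cite{LPXYP} never fix a binary variable that belongs to an $\ell_q$-tie. We compare tied centers a second time, by their loss. Define
\[
\cK_s\triangleq\operatorname*{argmin}_{k\in[K]}\|\xi^s-\bar c^k\|_q,\qquad
\cL_s\triangleq\operatorname*{argmin}_{k\in\cK_s}\|\xi^s-\bar c^k\|_p^p ,
\]
and let $\cZ(\cb)$ be the set of assignments that send every sample $s$ to a center in $\cL_s$. Let $\vartheta(\bc)$ be the least value of $F(\bc,\bz)$ over all $\bz$ with $(\bc,\bz)$ feasible. Then $\cZ(\cb)$ is exactly the set of feasible assignments attaining $\vartheta(\cb)$. Hence (B) forces $\zb\in\cZ(\cb)$.

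Let $\alpha$ be the least positive number of the form $\|\xi^s-\bar c^l\|_q-\|\xi^s-\bar c^k\|_q$ with $k\in\cK_s$. Let $\beta$ be the least positive number of the form $\|\xi^s-\bar c^l\|_p^p-\|\xi^s-\bar c^k\|_p^p$ with $k\in\cL_s$ and $l\in\cK_s$. Let $\zeta$ be the least positive number $|\xi^s_j-\bar c^k_j|$. An empty minimum is $+\infty$. Put
\[
D\triangleq1+2\max_{s,k}\|\xi^s-\bar c^k\|_2,\qquad
r_0\triangleq\min\left\{1,\ \frac\alpha2,\ \frac{\beta}{ND},\ \zeta\right\}.
\]

\begin{lemma}\label{lem:fix}
If $(\bc,\bz)$ is feasible, $\|\bc-\cb\|_*<r_0$, and $\bz\notin\cZ(\cb)$, then $F(\bc,\bz)>\vartheta(\cb)$. In particular, (B) and (C) are equivalent when $\cZ(\cb)=\{\zb\}$.
\end{lemma}

\begin{proof}
Between $\cb$ and $\bc$ each $\ell_q$-distance changes by less than $\alpha/2$. So $\bz$ sends every $s$ into $\cK_s$, and it sends some $s$ outside $\cL_s$. Thus $F(\cb,\bz)\ge\vartheta(\cb)+\beta/N$. Each loss changes by at most $D\|\bc-\cb\|_*<\beta/N$, and $F$ is an average of losses.
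\end{proof}

In the next two examples, $(p,q)=(2,1)$, $K=d=2$, and $\cC=[-5,5]^4$. The first shows that ties survive perturbation of the data. The second shows that, for the subproblems of \cite{LPXYP}, even (B) does not imply (A).

\begin{example}\label{ex:open}
Take $\xi^1=(3,2)$, $\xi^2=(2,3)$, and $R$ copies of each of $(1,0)$ and $(0,1)$. Move every sample by at most $1/R$, and let $R\to\infty$. At the centers $(1,0)$ and $(0,1)$, both $\xi^1$ and $\xi^2$ are tied and $N\vartheta=16+o(1)$. So a global minimizer has a center within $O(R^{-1/2})$ of each of these two points. For such centers, $\|\xi^i-c^1\|_1-\|\xi^i-c^2\|_1$ takes the same value for $i=1,2$. If this value is nonzero, the two samples go to the same center and cost $18-o(1)$ together. Hence, for large $R$, every global minimizer violates (U). \hfill$\Box$
\end{example}

\begin{example}\label{ex:U}
Assign the samples $(-2,-2)$ and $(0,0)$ to $\bar c^1=(-1,-1)$, and the sample $(2,0)$ to $\bar c^2=(2,0)$. The centers are the cluster means and $\cZ(\cb)=\{\zb\}$, so (B) holds by Lemma~\ref{lem:fix}, with $N\bar F=4$. The origin is $\ell_1$-tied, so every subproblem of \cite{LPXYP} leaves it free. Moving it to the second cluster, with centers $(-2,-2)$ and $(1,0)$, gives $NF=2$. \hfill$\Box$
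\end{example}

\subsection{The matched norm case}

Let $p=q$, so that $\cL_s=\cK_s$. The equivalence of (A) and (B) below is a form of \cite[Theorem 3]{LPXYP}; see also \cite{DaoTam}. What we add is the elementary observation that the exponentially many assignments need not be searched. For $p=2$ the resulting test is in essence that of \cite{CYY,LMT}. For $\epsilon=\pm1$, let $\delta^\epsilon_{skj}$ be the right derivative at $t=0$ of $t\mapsto|\xi^s_j-\bar c^k_j-\epsilon t|^p$.

\begin{theorem}\label{th:matched}
Let $p=q$ and let $\cC$ be a box. The following statements are equivalent:

\noindent (A) $(\cb,\zb)$ minimizes $F$ over $\cC\times\cZ(\cb)$;

\noindent (B) $(\cb,\zb)$ is a strong center-local minimizer of \eqref{eq:pq};

\noindent (B$'$) whenever $\bar c^k_j$ can move in direction $\epsilon$ within $\cC$,
\begin{equation}\label{eq:count}
\sum_{s\,:\,\cK_s=\{k\}}\delta^\epsilon_{skj}\ +\sum_{s\,:\,k\in\cK_s,\ |\cK_s|>1}\min\{0,\delta^\epsilon_{skj}\}\ \ge\ 0 .
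\end{equation}
Consequently, (B) can be decided with $O(NKd)$ arithmetic operations and comparisons.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:fix} gives (A) $\Rightarrow$ (B). Assume (B) and let $\bz\in\cZ(\cb)$. Since $p=q$, we have $F(\bc,\bz)\ge\vartheta(\bc)\ge\bar F=F(\cb,\bz)$ for all $\bc\in\cC$ near $\cb$. Convexity of $F(\cdot,\bz)$ gives (A). This function is also separable in the $Kd$ coordinates. So (A) holds if and only if $\sum_s z_{sk}\delta^\epsilon_{skj}\ge0$ for every admissible $(k,j,\epsilon)$ and every $\bz\in\cZ(\cb)$. For fixed $(k,j,\epsilon)$, the minimum of this sum over $\bz$ is the left side of \eqref{eq:count}.
\end{proof}

\section{The PIP Method with \texorpdfstring{$q=1$}{q=1}}\label{sec:q1}

\subsection{A locally exact convex inner approximation}

In \cite{LPXYP}, each term $|\xi^s_j-c^l_j|$ on the right side of a nearest-center constraint is linearized at $\cb$, and is replaced by zero if $\xi^s_j=\bar c^l_j$. In that case we let the subproblem choose the affine piece, following the active-piece idea of \cite{PRA,ZLWP}. The term then equals $|\bar c^l_j-c^l_j|$ for every sample concerned, so one sign serves them all. Moreover, a sign is needed only if the constraint can be active. Accordingly, define
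\[
\cI\triangleq\left\{(l,j)\ \middle|\ \mbox{some $s$ has } l\in\cK_s,\ \cL_s\ne\{l\},\mbox{ and }\xi^s_j=\bar c^l_j\right\}.
\]
For $y\in\{\pm1\}^{\cI}$, extended by zero outside $\cI$, put
\[
\sigma_{slj}\triangleq\begin{cases}\sgn(\xi^s_j-\bar c^l_j)&\mbox{if }\xi^s_j\ne\bar c^l_j\\ y_{lj}&\mbox{otherwise,}\end{cases}
\qquad
\ell^{\,y}_{sl}(\bc)\triangleq\sum_{j=1}^d\sigma_{slj}\,(\xi^s_j-c^l_j).
\]
The affine function $\ell^{\,y}_{sl}$ is at most $\|\xi^s-c^l\|_1$, with equality at $\cb$. Our subproblem is
\begin{equation}\label{eq:sub1}
\begin{array}{cl}
\displaystyle\minimize_{\bc\in\cC,\ \bz\in\cZ(\cb),\ y\in\{\pm1\}^{\cI}} & F(\bc,\bz)\\[0.12in]
\mbox{\bf subject to} & \|\xi^s-c^k\|_1\le\ell^{\,y}_{sl}(\bc)\quad\mbox{whenever } z_{sk}=1\mbox{ and } l\ne k .
\end{array}
\end{equation}
Let $X(\bz,y)$ be its set of feasible centers for given $(\bz,y)$. This set is convex and contains $\cb$, and each of its points is feasible for \eqref{eq:pq} together with $\bz$.

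Since $\cC$ is bounded, the implications and the products with binary variables have the usual big-$M$ descriptions. Thus \eqref{eq:sub1} is a convex mixed-integer program. It has at most $Kd$ sign variables, and it has free assignment variables only for samples that are tied in both norms. Under (U) it has no binary variables at all.

\begin{theorem}\label{th:q1}
Let $q=1$ and $p\in\{1,2\}$. For every feasible pair $(\cb,\zb)$, the following statements are equivalent:

\noindent (A) $(\cb,\zb)$, with any $y$, is feasible and globally optimal for \eqref{eq:sub1};

\noindent (B) $(\cb,\zb)$ is a strong center-local minimizer of \eqref{eq:pq}.

\noindent Moreover, if $\underline v$ is any lower bound on the optimal value of \eqref{eq:sub1}, then $F(\bc,\bz)\ge\underline v$ for all pairs feasible for \eqref{eq:pq} with $\|\bc-\cb\|_*<r_0$.
\end{theorem}

\begin{proof}
We prove the last assertion first; with $\underline v=\bar F$ it gives (A) $\Rightarrow$ (B). Since $\underline v\le\vartheta(\cb)$, Lemma~\ref{lem:fix} lets us assume $\bz\in\cZ(\cb)$. Choose $y$ with $y_{lj}(\bar c^l_j-c^l_j)=|\bar c^l_j-c^l_j|$ on $\cI$. It suffices to show that $\bc\in X(\bz,y)$. Let $z_{sk}=1$ and $l\ne k$.

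Suppose $l\in\cK_s$. As $k\in\cL_s$, every $j$ with $\xi^s_j=\bar c^l_j$ has $(l,j)\in\cI$. For every other $j$, the numbers $\xi^s_j-c^l_j$ and $\xi^s_j-\bar c^l_j$ have the same sign, because $r_0\le\zeta$. Hence $\ell^{\,y}_{sl}(\bc)=\|\xi^s-c^l\|_1\ge\|\xi^s-c^k\|_1$. If instead $l\notin\cK_s$, then
\[
\|\xi^s-c^k\|_1<\|\xi^s-\bar c^k\|_1+\frac\alpha2\le\ell^{\,y}_{sl}(\cb)-\frac\alpha2<\ell^{\,y}_{sl}(\bc).
\]

Now assume (B). Then $\zb\in\cZ(\cb)$, so the pair is feasible for \eqref{eq:sub1}. Let $(\bc,\bz,y)$ be any feasible point of \eqref{eq:sub1}. The segment from $\cb$ to $\bc$ lies in $X(\bz,y)$, and $F(\cb,\bz)=\bar F$. For small $t>0$, therefore,
\[
\bar F\le F(\cb+t(\bc-\cb),\bz)\le(1-t)\bar F+tF(\bc,\bz).
\]
This gives $F(\bc,\bz)\ge\bar F$, which is (A).
\end{proof}

Without the sign variables the theorem is false. The next example shows that the convexified subproblem of \cite{LPXYP} can certify a pair that is not even a local minimizer.

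\begin{example}\label{ex:S}
Let $(p,q)=(2,1)$ and $\cC=[-5,5]^4$. Assign the origin and ten copies of $(-1.2,-1.2)$ to $\bar c^1=(-1,-1)$, and ten copies of $(1.9,0)$ to $\bar c^2=(2,0)$. Then $N\bar F=2.9$. Fix the assignments of the twenty untied samples. Moving the origin to the second cluster gives $NF\ge\frac{10}{11}(1.9)^2>2.9$. If it stays, the linearization of \cite{LPXYP} imposes $\|c^1\|_1\le c^2_1$, hence $c^1_1+c^1_2+c^2_1\ge0$. This is tight at $\cb$, where $NF(\cdot,\zb)$ has gradient $(2,2,2,0)$. So the pair is self-global for that subproblem. Yet replacing $\bar c^2$ by $(2-\eps,\eps)$ keeps $\zb$ feasible and lowers $F$ for all small $\eps>0$. \hfill$\Box$
\end{example}

\subsection{Finite termination with inexact solves}

Starting from any feasible pair, repeat the following two steps.

\gap
\noindent {\bf Step 1.} Find any feasible point $(\bc,\bz,y)$ of \eqref{eq:sub1} with $F(\bc,\bz)<\bar F$. If there is none, stop.

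\noindent {\bf Step 2.} Minimize the convex function $F(\cdot,\bz)$ over $X(\bz,y)$. The minimizer and $\bz$ form the new incumbent.

\begin{proposition}\label{pr:finite}
The method stops after finitely many iterations at a strong center-local minimizer. For a rational instance, the optimal value of \eqref{eq:sub1} is either $\bar F$ or at most $\bar F-2^{-L^{O(1)}}$. Hence an absolute tolerance with polynomially many bits decides Step 1 exactly.
\end{proposition}

\begin{proof}
The program in Step 2 is determined by $\bz$ and the array $\sigma\in\{0,\pm1\}^{NKd}$, with no other dependence on $\cb$. Its optimal values lie in a finite set and strictly decrease, so the method stops. At that point $\bar F\le\vartheta(\cb)$, so $\zb\in\cZ(\cb)$, and (A) of Theorem~\ref{th:q1} holds. For a rational instance, the optimal value of \eqref{eq:sub1} is that of a linear or convex quadratic program of size $L^{O(1)}$. It is therefore a rational number of size $L^{O(1)}$ \cite{KTK}, and so is $\bar F$.
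\end{proof}

\section{The Partial IP Model with \texorpdfstring{$(p,q)=(1,2)$}{(p,q)=(1,2)}}\label{sec:q2}

For $q=2$ the nearest-center constraints are curved, and the segment argument above is unavailable. However, all the curvature is carried by $K$ scalars. If $w_k=\|c^k-\bar c^k\|_2^2$, then $\|\xi^s-c^k\|_2^2$ equals the affine function
\[
\Phi_{sk}(\bc,w)\triangleq\|\xi^s-\bar c^k\|_2^2-2(\xi^s-\bar c^k)^\top(c^k-\bar c^k)+w_k .
\]
For $r>0$, consider the subproblem
\begin{equation}\label{eq:sub2}
\begin{array}{cl}
\displaystyle\minimize_{\bc\in\cC,\ \bz\in\cZ(\cb),\ w} & F(\bc,\bz)\\[0.12in]
\mbox{\bf subject to} & \Phi_{sk}(\bc,w)\le\Phi_{sl}(\bc,w)\quad\mbox{whenever } z_{sk}=1\mbox{ and } l\ne k,\\[0.05in]
& \sum_kw_k\le r,\qquad w_k=\|c^k-\bar c^k\|_2^2\quad\mbox{for all } k\in[K].
\end{array}
\end{equation}
Apart from its last $K$ equations, this is a mixed-integer linear program. To choose $r$ we need a bound that is polynomial in the dimension when the number of quadratic equations is fixed. Bounds of this type originate with Barvinok \cite{Barvinok} and Grigoriev and Pasechnik \cite{GP}. We borrow their idea of eliminating the variables from a stationarity system that is linear in them. A related statement on infima over algebraic sets is announced in \cite[Theorem 1.5]{GP}. We need many linear inequalities as well, and give a direct proof.

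We use quantifier elimination in the following form \cite[Theorem 14.16]{BPR}. Consider a formula over the reals with three free variables, two quantifier blocks of at most $m$ variables each, and integer polynomials whose degrees and coefficient bit sizes are at most $T\ge2$. It has a quantifier-free equivalent whose polynomials have integer coefficients of bit size $T^{O(m^2)}$.

\begin{lemma}\label{lem:sep}
Let a polytope $P$, affine functions $f,g$, and polynomials $Q_1,\dots,Q_K$ of degree at most two be given by rational data of total bit size $L$. If
\[
\rho\triangleq\inf\{\,g(x)\mid x\in P,\ Q_1(x)=\dots=Q_K(x)=0,\ f(x)<0\,\}
\]
is finite and nonzero, then $|\rho|\ge2^{-L^{O(K^2)}}$.
\end{lemma}

\begin{proof}
{\sl Penalization.} Append to $x$ a slack $u\in[0,U]$, where $U\ge\max_P|f|$ has size $L^{O(1)}$, and keep the names $x$ and $P$. Put $Q_0=f+u$, $Q=(Q_0,\dots,Q_K)$, and $e=(1,0,\dots,0)$. For $\eps,\delta>0$ let
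\[
\psi(\eps,\delta)\triangleq\min_{x\in P}\ g(x)+\frac1{2\delta}\|Q(x)+\eps e\|_2^2 .
\]
For small $\eps$, compactness shows that $\rho(\eps)\triangleq\lim_{\delta\downarrow0}\psi(\eps,\delta)$ is the minimum obtained when $f<0$ is replaced by $f\le-\eps$. Hence $\rho(\eps)\to\rho$ as $\eps\downarrow0$.

{\sl Passing to multipliers.} A minimizer for $\psi(\eps,\delta)$ lies in the relative interior of a face of $P$. Parametrize the affine hull of this face by a vector $y$, using rational data of size $L^{O(1)}$ that depend only on the face. For $\lambda\in\R^{K+1}$ write
\[
\Lambda(y,\lambda)\triangleq g+\lambda^\top Q=\tfrac12y^\top H(\lambda)y+b(\lambda)^\top y+a(\lambda),
\]
where $H$ is symmetric and $H,b,a$ are affine in $\lambda$. Let $\Sigma_j$ be the set of $\lambda$ for which $H(\lambda)$ has rank $j$ and $b(\lambda)$ lies in its range. For $\lambda\in\Sigma_j$, all stationary points of $\Lambda(\cdot,\lambda)$ have the value $v(\lambda)=a-\frac12b^\top H^+b$, where $H^+$ is the pseudoinverse. Define
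\[
\phi(\lambda)\triangleq v(\lambda)+\eps\lambda_0-\tfrac\delta2\|\lambda\|_2^2 .
\]
Call $\lambda\in\Sigma_j$ {\sl flat} if there is $C>0$ such that $|\phi(\lambda')-\phi(\lambda)|\le C\|\lambda'-\lambda\|_2^2$ for all $\lambda'\in\Sigma_j$ with $C\|\lambda'-\lambda\|_2^2\le1$.

Let $y^*$ be the minimizer and put $\lambda^*=(Q(y^*)+\eps e)/\delta$. Stationarity reads $H(\lambda^*)y^*+b(\lambda^*)=0$. So $\lambda^*\in\Sigma_j$ for some $j$, and $\phi(\lambda^*)=g(y^*)+\frac\delta2\|\lambda^*\|_2^2=\psi(\eps,\delta)$. We claim that $\lambda^*$ is flat. For $\lambda\in\Sigma_j$ near $\lambda^*$, the vector $h=H(\lambda)y^*+b(\lambda)$ lies in the range of $H(\lambda)$ and is $O(\|\lambda-\lambda^*\|_2)$. The matrix $H(\lambda)^+$ stays bounded, because the rank is constant. Thus
\[
v(\lambda)=\Lambda(y^*,\lambda)-\tfrac12h^\top H(\lambda)^+h
=v(\lambda^*)+(\lambda-\lambda^*)^\top Q(y^*)+O(\|\lambda-\lambda^*\|_2^2).
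\]
The linear term of $\phi$ has coefficient $Q(y^*)+\eps e-\delta\lambda^*=0$, which proves the claim.

{\sl Elimination.} For a given face and rank $j$, let $\mathcal S$ be the set of triples $(\eps,\delta,t)$ such that $t$ is the value of $\phi$ at a flat point. For fixed $(\eps,\delta)$, the flat points form a semialgebraic set, hence a finite union of connected $C^1$ manifolds. Along any $C^1$ curve of flat points, $\phi$ has derivative zero. So only finitely many $t$ occur for each $(\eps,\delta)$, and $\mathcal S$ has empty interior.

By a Schur complement, the condition ``$\lambda\in\Sigma_j$ and $v=v(\lambda)$'' is equivalent to
\[
\rank H(\lambda)=\rank\begin{pmatrix}H(\lambda)&b(\lambda)\\ b(\lambda)^\top&2(a(\lambda)-v)\end{pmatrix}=j .
\]
The rank of a real symmetric matrix is determined by which coefficients of its characteristic polynomial vanish. After clearing denominators, these coefficients are polynomials in $(\lambda,v)$ of degree and coefficient bit size $L^{O(1)}$. So $\mathcal S$ is defined by a formula in such polynomials with prefix $\exists(\lambda,v,C)\,\forall(\lambda',v')$. Eliminate the quantifiers. Every point of $\mathcal S$ is a zero of a nonzero polynomial of the resulting formula, since otherwise it would be an interior point. Letting the face and rank vary, we obtain a finite family of nonzero integer polynomials $R(\eps,\delta,t)$ with coefficients of bit size $L^{O(K^2)}$, such that each triple $(\eps,\delta,\psi(\eps,\delta))$ is a zero of one of them.

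{\sl Limits.} For each $R$, let $R_1(\eps,t)\not\equiv0$ be the coefficient of its lowest power of $\delta$, and let $R_2(t)\not\equiv0$ be the coefficient of the lowest power of $\eps$ in $R_1$. For fixed small $\eps$, a single $R$ vanishes along a sequence $\delta\downarrow0$. Dividing by the lowest power of $\delta$ gives $R_1(\eps,\rho(\eps))=0$. A single $R$ serves a sequence $\eps\downarrow0$, and the same argument gives $R_2(\rho)=0$. The coefficients of $R_2$ are among those of $R$, so Cauchy's bound on nonzero roots completes the proof.
\end{proof}

\begin{theorem}\label{th:q2}
There is an absolute integer constant $\gamma$ with the following property. For a rational instance with $(p,q)=(1,2)$ and any $0<r\le r_*\triangleq2^{-L^{\gamma K^2}}$, the following statements are equivalent:

\noindent (A) $(\cb,\zb)$, with $w=0$, is feasible and globally optimal for \eqref{eq:sub2};

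\noindent (B) $(\cb,\zb)$ is a strong center-local minimizer of \eqref{eq:pq}.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:fix} gives (A) $\Rightarrow$ (B) for every $r>0$. Assume (B), so that $\zb\in\cZ(\cb)$. For $\bz\in\cZ(\cb)$ and $\sigma\in\{\pm1\}^{N\times d}$, let $P_{\bz,\sigma}$ be the polytope of all $(\bc,w)\in\cC\times[0,1]^K$ such that, whenever $z_{sk}=1$,
\[
\Phi_{sk}(\bc,w)\le\Phi_{sl}(\bc,w)\ \mbox{ for all } l,\qquad \sigma_{sj}(\xi^s_j-c^k_j)\ge0\ \mbox{ for all } j.
\]
These polytopes have size $L^{O(1)}$, and they cover the feasible set of \eqref{eq:sub2}. On each of them $F(\cdot,\bz)-\bar F$ agrees with an affine function $f$. Apply Lemma~\ref{lem:sep} with $g=\sum_kw_k$ and $Q_k=w_k-\|c^k-\bar c^k\|_2^2$. By (B), the infimum $\rho$ is positive or $+\infty$. Hence $\rho>r_*$ if $\gamma$ is large enough, and no feasible point of \eqref{eq:sub2} has $f<0$.
\end{proof}

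\section{The Complexity of Certification}\label{sec:hard}

Let $\textsc{Local}_{p,q}$ be the problem of deciding (B) for a rational instance. The class $\exists\R$ consists of the problems that reduce in polynomial time to the existential theory of the reals, and $\forall\R$ consists of their complements \cite{Matousek}. In every instance built below, $\cC$ is a large box and $\cZ(\cb)=\{\zb\}$. By Lemma~\ref{lem:fix}, we need only compare with pairs $(\bc,\zb)$, and the lower bounds hold for (C) as well.

Two reductions start from 3SAT on $n$ variables, with three distinct variables per clause. For a clause $C$, the vector $\chi^C\in\{0,\pm1\}^n$ records the signs of its literals.

\subsection{The pair \texorpdfstring{$(2,1)$}{(2,1)}}

\begin{theorem}\label{th:21}
$\textsc{Local}_{2,1}$ is coNP-complete, and remains so for every fixed $K\ge2$.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:q1}, (B) fails if and only if $F(\cdot,\bz)$ takes a value below $\bar F$ on some $X(\bz,y)$. Given $(\bz,y)$, convex quadratic programming checks this in polynomial time \cite{KTK}.

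For hardness it suffices to take $K=2$, since extra centers can be placed far from all samples. Index the coordinates by $0,\dots,n+2$, and set $\bar c^1=e_{n+1}$ and $\bar c^2=e_{n+2}$. Take the sample $\xi^0=(-1,\mathbf 0,3,2)$ and, for each clause, the sample $\xi^C=(1,\chi^C,2,3)$. All of these are $\ell_1$-tied. The loss strictly prefers center 1 for $\xi^0$ and center 2 for each $\xi^C$, and $\zb$ assigns them accordingly. A sample $\bar c^k\pm\frac12e_i$ is strictly nearest to $\bar c^k$. Add polynomially many such samples, so that the sum of $\xi^s-\bar c^k$ over cluster $k$ equals $e_0$ for $k=1$ and $-e_0$ for $k=2$. With $u=c^1-\bar c^1$, $v=c^2-\bar c^2$, and cluster sizes $N_1,N_2$, we get
\begin{equation}\label{eq:obj21}
N\,[F(\bc,\zb)-\bar F]=-2(u_0-v_0)+N_1\|u\|_2^2+N_2\|v\|_2^2 .
\end{equation}
Put $\Delta(\xi)=\|\xi-c^1\|_1-\|\xi-c^2\|_1$. For small $u$ and $v$, the pair $(\bc,\zb)$ is feasible if and only if $\Delta(\xi^0)\le0\le\Delta(\xi^C)$ for all $C$. A coordinatewise computation gives
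\[
\Delta(\xi^C)-\Delta(\xi^0)=2\sum_{j=1}^n\left[(\chi^C_jv_j)^+-(\chi^C_ju_j)^+\right]-2(u_0-v_0).
\]
A nearby improving pair has $u_0>v_0$ by \eqref{eq:obj21}. Each clause then has an index $j$ with $\chi^C_j(v_j-u_j)>0$. So making variable $j$ true exactly when $v_j>u_j$ satisfies the formula. Conversely, let $\pi\in\{\pm1\}^n$ be a satisfying assignment, and take $u=\eps e_0$ and $v=\eps(0,\pi,n-1,0)$. Then $\Delta(\xi^0)=0\le\Delta(\xi^C)$, and \eqref{eq:obj21} is negative for small $\eps>0$. Thus (B) holds if and only if the formula is unsatisfiable.
\end{proof}

\subsection{Realizing quadratic systems by \texorpdfstring{$\ell_{1,2}$}{l(1,2)} instances}

Both lower bounds for $(1,2)$ use one construction. A {\sl model system} has variables $x=(x^1,\dots,x^K)$ with $x^k\in\R^m$. It is specified by a set $\Pi$ of {\sl pinned} coordinates, an integer vector $g$ vanishing on $\Pi$, and a set $\mathcal E$ of triples $(k,l,\omega)$ with $k\ne l$ and $\omega\in\{1,2,3\}^m$. Put
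\[
R_\omega(u)\triangleq\|u\|_2^2+\omega^\top u,\qquad
\eta(x)\triangleq\max_{(k,l,\omega)\in\mathcal E}\left[R_\omega(x^k)-R_\omega(x^l)\right]^+ .
\]
A {\sl descent solution} is an $x$ with $x_\Pi=0$, $\eta(x)=0$, and $g^\top x<0$. The system is {\sl $\Gamma$-calm} if $g^\top x\ge-\Gamma\eta(x)$ for all $x$ near $0$ with $x_\Pi=0$. The construction draws on two classical ideas: calmness makes a penalty exact \cite{Burke}, and points on the moment curve are pairwise Voronoi neighbors.

\begin{lemma}\label{lem:real}
Given a model system and an integer $\Gamma\ge1$, one can construct a rational $\ell_{1,2}$ instance with $K$ centers in $\R^{m+4}$ and $\cZ(\cb)=\{\zb\}$, in time polynomial in $K$, $m$, $|\mathcal E|$, $\|g\|_1$, and $\Gamma$, such that:

\noindent (i) if $x$ is a descent solution with $\|x\|_\infty\le1/(8m)$ and $c^k=\bar c^k+(x^k,0)$, then $(\bc,\zb)$ is feasible and $F(\bc,\zb)<\bar F$;

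\noindent (ii) if the system is $\Gamma$-calm, then (B) holds.
\end{lemma}

\begin{proof}
{\sl Ties with prescribed preferences.} Let $B=5K^2$ and $v^t=(2Bt,Bt,t^2,t^3)$. We claim that each ordered pair $k\ne l$ in $[K]$ has a rational point $\nu=\nu^{kl}\in\R^4$ of norm $K^{O(1)}$ with
\begin{equation}\label{eq:nu}
\|\nu-v^k\|_2^2=\|\nu-v^l\|_2^2\le\|\nu-v^t\|_2^2-1\quad(t\in[K]\setminus\{k,l\}),\qquad
\|\nu-v^k\|_1<\|\nu-v^l\|_1 .
\end{equation}
Indeed,
\[
\|\nu-v^t\|_2^2=t^6+t^4-2\nu_4t^3+(5B^2-2\nu_3)t^2-2B(2\nu_1+\nu_2)t+\|\nu\|_2^2 .
\]
The polynomial
\[
(t-k)^2(t-l)^2\left(t^2+2(k+l)t+3k^2+4kl+3l^2+1\right)
\]
also equals $t^6+t^4$ plus a cubic. Choose $\nu_4$, $\nu_3$, and $2\nu_1+\nu_2$ so that the two polynomials differ by a constant. This gives the Euclidean part of \eqref{eq:nu}, and we may still add a multiple of $(1,-2,0,0)$ to $\nu$. A positive multiple of size $K^{O(1)}$ achieves $\nu_1>2BK$ and $\nu_2<0$. The first two coordinates then contribute $\mathrm{const}-Bt$ to $\|\nu-v^t\|_1$. A negative multiple achieves $\nu_1<0$ and $\nu_2>BK$, and the contribution becomes $\mathrm{const}+Bt$. Between $t=k$ and $t=l$, the contribution of the last two coordinates changes by at most $|k^2-l^2|+|k^3-l^3|<B|k-l|$. So one of the two choices proves the claim.

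{\sl The instance.} Set $\bar c^k=(0,v^k)$ and take three groups of samples.

\noindent (a) For each $(k,l,\omega)\in\mathcal E$, take $(-\omega/2,\nu^{kl})$ and $(\omega/2,v^k)$.

\noindent (b) For each $k$, take $W$ copies of $(\mu,v^k)$ and $W$ copies of $(-\mu,v^k)$, where $\mu_j=0$ if $(k,j)\in\Pi$ and $\mu_j=1$ otherwise. The integer $W$ is chosen below.

\noindent (c) For each $(k,j)$, take $|g^k_j|$ copies of each of two samples $(\mu,v^k)$. Both have $\mu_j=-\sgn g^k_j$. The other entries of $\mu$ are all $1$ in the first and all $-1$ in the second.

Let $\zb$ assign each of these samples to center $k$. By \eqref{eq:nu}, the first sample in (a) is tied exactly between $k$ and $l$, and its loss strictly prefers $k$. Every other comparison with center $k$ is strict, with a gap of at least $1$ in squared distance. Thus $\cZ(\cb)=\{\zb\}$.

Write $c^k=(x^k,v^k+y^k)$ with $\|x\|_\infty\le1/2$. The total loss of a pair in (a) does not depend on $x$. By the triangle inequality it is smallest at $y=0$. Adding the groups (b) and (c) gives
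\begin{equation}\label{eq:obj12}
N\,[F(\bc,\zb)-\bar F]\ \ge\ 2g^\top x+2W\left(\|x_\Pi\|_1+\|y\|_1\right),\quad\mbox{with equality if } y=0 .
\end{equation}
Let $\kappa=K^{O(1)}$ be an integer at least $1+2\max_{k\ne l}\|\nu^{kl}-v^k\|_2$. For the tied sample $\xi$ of a triple $(k,l,\omega)$ and for $\|y\|_1\le1$,
\begin{equation}\label{eq:con12}
\left|\,\|\xi-c^k\|_2^2-\|\xi-c^l\|_2^2-\left[R_\omega(x^k)-R_\omega(x^l)\right]\right|\le\kappa\|y\|_1 .
\end{equation}

In (i) we have $y=0$, and each squared distance changes by at most $4m\|x\|_\infty\le1/2$. So the constraints that were strict at $\cb$ still hold. The tied ones hold by \eqref{eq:con12}, and \eqref{eq:obj12} gives the decrease.

For (ii), let $(\bc,\zb)$ be feasible with $\bc$ near $\cb$. Let $\hat x$ be $x$ with its pinned coordinates set to zero. By \eqref{eq:con12}, $\eta(\hat x)\le\kappa\|y\|_1+4\|x_\Pi\|_1$. Calmness gives $g^\top x=g^\top\hat x\ge-\Gamma(\kappa+4)(\|x_\Pi\|_1+\|y\|_1)$. With $W=\Gamma(\kappa+4)$, the right side of \eqref{eq:obj12} is nonnegative.
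\end{proof}

\subsection{The pair \texorpdfstring{$(1,2)$}{(1,2)} with a fixed number of clusters}

We use the following case of \cite[Theorem 1.2]{GP}. Given a fixed number of quadratic equations with integer coefficients, in any number of variables, one can compute in polynomial time a set of points that meets every connected component of their real solution set. The points are given by real univariate representations, so linear inequalities can be tested at them in polynomial time \cite{BPR}.

\begin{theorem}\label{th:12fixed}
For every fixed $K\ge2$, $\textsc{Local}_{1,2}$ is coNP-complete.
\end{theorem}

\begin{proof}
{\sl Membership.} By Theorem~\ref{th:q2}, (B) fails if and only if, for some $(\bz,\sigma)$ and in the notation of its proof, the system
\[
(\bc,w)\in P_{\bz,\sigma},\quad \textstyle\sum_kw_k\le r_*,\quad u\ge0,\qquad Q_1=\dots=Q_K=0,\quad uf=-1
\]
is solvable. For fixed $K$ it has polynomial size. Choose a solution whose set $I$ of active linear inequalities is maximal. Let $V$ be defined by the $K+1$ quadratic equations and by equality in $I$. At any solution in $V$ the remaining inequalities are strict, by maximality. So the solutions in $V$ form an open and closed subset of $V$, and they include a whole component. A sum of squares combines the equalities in $I$ into one quadratic equation. Given $(\bz,\sigma,I)$, the result just quoted therefore finds a solution in polynomial time.

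{\sl Hardness.} We build a model system with $K=2$; further vectors $x^k$ can be added with all coordinates pinned. Let $m=2n+1$, and pin coordinates so that
\[
x^1=(a_0,a,0,\mathbf 0),\qquad x^2=-(0,\mathbf 0,b_0,b),\qquad a\in\R^n,\quad b\in\R^{n-1}.
\]
Put $h=x^1-x^2$, $G=a_0^2+\|a\|_2^2-b_0^2-\|b\|_2^2$, and $E=G+2\cdot\mathbf 1^\top h$. Choose $g$ so that $g^\top x=2\cdot\mathbf 1^\top h=E-G$. Write the conditions
\[
a_0=b_0,\qquad b_i=b_1\ \ (2\le i\le n-1),\qquad |a_j|\le b_1\ \ (j\in[n]),\qquad (\chi^C)^\top a\ge-b_1\ \ (\mbox{all } C)
\]
as inequalities $\tau^\top h\le0$ with $\tau\in\{0,\pm1\}^m$. Take the triples $(1,2,2\cdot\mathbf 1)$ and $(2,1,2\cdot\mathbf 1)$, and the triple $(1,2,2\cdot\mathbf 1+\tau)$ for each $\tau$. They express $E=0$ and $E+\tau^\top h\le0$.

Let $\pi\in\{\pm1\}^n$ satisfy the formula. Take $a=\eps\pi$ and $b=\eps\mathbf 1$, and choose $a_0=b_0=O(\eps)$ so that $2\cdot\mathbf 1^\top h=-\eps^2$. Then $G=\eps^2$ and $E=0$, so there are descent solutions arbitrarily near $0$.

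Now let the formula be unsatisfiable, let $\|x\|_\infty\le1$, and write $\eta=\eta(x)$. Then $|E|\le\eta$ and every $\tau^\top h\le2\eta$. It follows that $a_0^2-b_0^2\le4\eta$, $a_j^2\le b_1^2+4\eta$, and $b_i^2\ge b_1^2-4\eta$. Making variable $j$ true exactly when $a_j>0$ falsifies some clause. Over its three variables, $\sum|a_j|\le b_1+2\eta$, and hence $\sum a_j^2\le b_1^2+8\eta$. Summing gives $G\le-b_1^2+8n\eta$. Thus $g^\top x=E-G\ge-9n\eta$. Lemma~\ref{lem:real} with $\Gamma=9n$ completes the reduction.
\end{proof}

\subsection{The pair \texorpdfstring{$(1,2)$}{(1,2)} in fixed dimension}

When $K$ may grow, model systems with $m=2$ can carry out exact arithmetic.

\begin{lemma}\label{lem:circuit}
There are absolute constants $\Gamma\in\mathbb N$ and $\eps_0>0$ with the following property. Let $P_1,\dots,P_J$ be polynomials in $a\in\R^n$, each a sum of at most six terms $\pm a_i$ or $\pm a_ia_j$, and let $P=\min_iP_i$. One can construct in polynomial time a model system with $m=2$, $K=O(n+J)$, and $\|g\|_1=1$ such that:

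\noindent (i) each $a$ with $\|a\|_\infty\le\eps_0$ and $P(a)>0$ yields a descent solution with $\|x\|_\infty\le\Gamma\|a\|_\infty$;

\noindent (ii) if $P\le0$ near the origin, then the system is $\Gamma$-calm.
\end{lemma}

\begin{proof}
Call the vectors $x^k$ nodes. We use only $\omega=(\lambda,1)$ with $\lambda\in\{1,2,3\}$. The {\sl reading} of a node $u$ at $\lambda$ is $R_\omega(u)=\|u\|_2^2+u_2+\lambda u_1$. A {\sl register} is a node with $u_1$ pinned. All its readings equal its {\sl value} $r=u_2+u_2^2$. Every small $r$ is attained by some $u_2=O(|r|)$ of the same sign. One register has both coordinates pinned and value $0$. To {\sl link} two nodes at $\lambda$ is to include the triples in both directions, so that their readings at $\lambda$ differ by at most $\eta=\eta(x)$. Below, $x_\Pi=0$, $\|x\|_\infty\le1$, and all implied constants are absolute.

A {\sl midpoint gate} is an unpinned node $u$ linked to registers $r_1,r_2,r_3$ at $\lambda=1,2,3$. Readings are affine in $\lambda$, so $r_1+r_3=2r_2+O(\eta)$. Conversely, if small values satisfy $r_1+r_3=2r_2$, the links hold exactly with $u_1=r_2-r_1$ and $u_2+u_2^2=r_1-u_1-u_1^2$.

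A {\sl square gate} is a node $u$ with $u_2$ pinned, linked to registers $r_1,r_2$ at $\lambda=1,2$. Its readings are $u_1^2+u_1$ and $u_1^2+2u_1$, so $2r_1-r_2=(r_2-r_1)^2+O(\eta)$. Conversely, if this relation is exact, the links hold exactly with $u_1=r_2-r_1$.

The relation $r+r'=r''$ is imposed by a new register $s$ and midpoint gates on $(r,s,r')$ and $(0,s,r'')$. The relation $r'=r^2$ is imposed by $r_1=r'+r$, $r_2=r_1+r$, and a square gate on $(r_1,r_2)$. Take registers $a_1,\dots,a_n$. Since $2a_ia_j=(a_i+a_j)^2-a_i^2-a_j^2$, a bounded number of additions, subtractions, and squarings produces, for each $i\in[J]$, a register $b_i=2P_i(a)+O(\eta)$. Finally take a register $t$, include the triples $(t,b_i,(1,1))$, and let $g^\top x=-x^t_2$.

For (i), give every register its exact value and set $t=2P(a)>0$. All values are $O(\|a\|_\infty)$, and the converse statements above supply the gates. For (ii), we have
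\[
x^t_2\ \le\ t\ \le\ \min_ib_i+\eta\ \le\ 2P(a)+O(\eta),
\]
and $P(a)\le0$ when $x$ is near $0$.
\end{proof}

Our last reduction starts from the realizability of simple order types. Given a sign $\pm1$ for every triple $i<j<k$ of indices, it asks whether there are points in the plane whose triples have these orientations. This problem is $\exists\R$-complete \cite{Mnev,Shor}; see \cite[Section 4]{Matousek}. Membership below uses repeated squaring to write down a tiny number, a standard way to remove an infinitesimal quantifier (cf.\ \cite{BC}).

\begin{theorem}\label{th:forall}
$\textsc{Local}_{1,2}$ is $\forall\R$-complete, even for $d=6$. Moreover, there are instances with $d=6$, arbitrarily large $K$, and $L=K^{O(1)}$ in which (B) holds, but the pair is self-global for \eqref{eq:sub2} only if $r\le2^{-2^{\Omega(K)}}$.
\end{theorem}

\begin{proof}
Starting from $1/2$, a chain of $\lceil\gamma K^2\log_2L\rceil$ squarings defines a number $r\le r_*$. By Theorem~\ref{th:q2}, (B) fails if and only if \eqref{eq:sub2} has a feasible point of value below $\bar F$. This is an existential sentence of polynomial length.

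The orientation of three planar points is the sign of a homogeneous quadratic with six terms $\pm a_ia_j$ in their coordinates. So an order type is realizable if and only if $P(a)>0$ for some $a$, with $P$ as in Lemma~\ref{lem:circuit}. If it is realizable, homogeneity provides such $a$ arbitrarily near $0$, and (B) fails by parts (i) of Lemmas~\ref{lem:circuit} and~\ref{lem:real}. Otherwise $P\le0$ everywhere, and (B) holds by parts (ii). The dimension is $m+4=6$.

For the last assertion, apply the two lemmas to the polynomials
\[
a_0,\qquad a_1+a_1-a_0,\qquad a_0a_{i+1}-a_i^2\ \ (1\le i<n),\qquad a_0^2-a_n ,
\]
and put $\theta=2^{-2^{n-1}}$. If all of them are positive, then $a_1/a_0>1/2$ and $a_{i+1}/a_0>(a_i/a_0)^2$, so $a_0>a_n/a_0>\theta$. Hence $P\le0$ near $0$, and (B) holds. On the other hand, take $a_0=2\theta$, and take the ratios $a_i/a_0$ in turn just above their lower bounds. Then $P(a)>0$ and $\|a\|_\infty=2\theta$. For large $n$ this yields an improving pair $(\bc,\zb)$ with $\sum_kw_k=O(K\theta^2)$, where $K=O(n)$.
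\end{proof}

\subsection{A summary of certificates and complexity}

\begin{center}
\small
\begin{tabular}{llll}
\toprule
$(p,q)$ & Exact certificate of (B) & $K\ge2$ fixed & $K$ in the input\\
\midrule
$p=q$ & scalar inequalities \eqref{eq:count} & $O(Nd)$ operations & $O(NKd)$ operations\\
$(2,1)$ & convex MIP \eqref{eq:sub1} & coNP-complete & coNP-complete\\
$(1,2)$ & MILP with $K$ quadratic equations \eqref{eq:sub2} & coNP-complete & $\forall\R$-complete\\
\bottomrule
\end{tabular}
\end{center}

The lower bounds limit how far an exact subproblem, constructed in polynomial time, can be simplified. For $(2,1)$ it cannot be a linear or convex quadratic program unless $\mathrm P=\mathrm{NP}$. For $(1,2)$ it cannot be a mixed-integer linear program unless $\mathrm{NP}=\exists\R$, because failure of (A) would then be in NP. Unconditionally, the trust region in \eqref{eq:sub2} must be doubly exponentially small in $K$.

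\gap\gap

\noindent {\bf Conclusion.} With suitable subproblems, the self-global property characterizes the strong center-local minimizers of $\ell_{p,q}$ clustering for all four norm pairs, and neither uniqueness of nearest centers nor coordinate separation is needed. For $q=1$ this holds for arbitrary real data and gives a finitely terminating PIP method. For $(1,2)$ it holds at rational incumbents. The cost of certification rises from a single pass over the data for matched norms to coNP-completeness and $\forall\R$-completeness for the two mixed pairs.

\gap

\noindent {\bf Open questions.} For $(1,2)$ we have given a worst-case certificate, not a practical algorithm, and faster tests may exist for typical data. We do not know whether $\forall\R$-hardness holds in dimensions two to five, or whether the exponent $K^2$ in Theorem~\ref{th:q2} can be lowered to $K$.

\end{document}
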